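# The Optimal Dictionary Size for Second-Order Kernel Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Kernel online Newton step* (KONS) has regret of order $\Gamma$, the log-determinant of the regularized kernel matrix, but costs $O(t^2)$ per round. Calandriello, Lazaric and Valko reduce this cost by keeping a $\gamma$ fraction of the gradients in the preconditioner, at the price of $1/\gamma$ times more regret. They suggest that small dictionaries of gradients may be unable to give logarithmic regret. We settle this question. First, the obstacle is real for every sketch that ignores the learner's predictions. Even with a single input point, such a sketch needs $\widetilde\Theta(T^{1/3})$ atoms to have polylogarithmic regret with high probability. Second, appending the prediction to the feature vector removes the obstacle. Leverage score sampling then recovers the regret of KONS in $O(t)+\widetilde O(\Gamma^2)$ time per round. Finally, we find the exact trade-off. A deterministic rule has regret $O(\kappa\Gamma)$ with $\Gamma/\log\kappa$ atoms, and a lower bound shows that this size is asymptotically optimal, including its leading constant.

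## 1. Introduction

In *kernel online convex optimization* (KOCO), a learner receives one point per round, predicts a real number, and suffers a convex loss picked by an adversary. Its regret is its excess loss after $T$ rounds over a fixed function in a reproducing kernel Hilbert space. Functional gradient descent has $O(\sqrt T)$ regret and takes $O(t)$ time in round $t$.

**Second-order methods.** On curved losses, online Newton step (Hazan et al., 2007) has logarithmic regret. It preconditions each gradient by the sum of the outer products of all gradients so far. Luo et al. (2016) sketch this matrix when the features are explicit. The kernel version, KONS (Calandriello et al., 2017a), has regret $O(d_{\rm eff}\log T)$, where $d_{\rm eff}$ is the effective dimension, and takes $O(t^2)$ time per round.

**Dictionary sketches.** Sketched-KONS, from the same paper, builds the preconditioner from a *dictionary* of selected gradients, called atoms. In general it needs about $\gamma T$ atoms to stay within a factor $1/\gamma$ of the regret of KONS. Its authors observe that importance weights give logarithmic regret in expectation, but may fail with high probability. Using an example with one repeated point, they argue that no sparse choice of weights makes their regret bound logarithmic. They leave open whether the cause lies in the analysis, the algorithm, or the setting.

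**Later approximate methods.** Subsequent work projects the whole problem onto a Nyström subspace, which can also avoid the $O(t)$ cost of prediction. PROS-N-KONS (Calandriello et al., 2017b) loses a factor of the dictionary size in its regret. PKAWV (Jézéquel et al., 2019) and NONS-ALD (Li and Liao, 2023) recover the optimal regret at subquadratic cost for the squared loss, provided that the spectrum decays fast enough. These results do not address the question above.

**Online row sampling.** Cohen et al. (2016) maintain a spectral approximation by sampling rows irrevocably, and prove a lower bound on the number of rows this requires. KORS (Calandriello et al., 2017a) is the kernel version of their sampler. Kenneth-Mordoch and Sapir (2025) and Goranci et al. (2026) treat adaptively chosen rows. We show that a spectral approximation of the preconditioner does not by itself give low regret.

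**Contributions.** All our lower bounds concern the actual regret, for the squared loss.

- Sketches that ignore the predictions need polynomially many atoms. Importance-weighted KORS has almost linear regret with constant probability on a fixed loss sequence (Section 3).
- Adding one coordinate to the sampled vectors gives the regret of KONS with $\widetilde O(d_{\rm eff})$ atoms. This holds for all exp-concave Lipschitz losses, against adaptive adversaries, and with no assumption on the spectrum. It removes the $1/\gamma$ trade-off (Section 4).
- Allowing $\kappa$ times more regret shrinks the smallest possible dictionary only by a factor $\log\kappa$. Our upper and lower bounds match up to a factor $1+o(1)$ (Section 5).

## 2. Background

**Notation.** We write $\|v\|_A^2=v^\top Av$, and $\preceq$ for the positive semidefinite order. Logarithms are natural. Every operator below is a multiple of the identity plus a finite-rank term, and determinants are taken on the span of the data. A kernel evaluation takes unit time.

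**Kernel online convex optimization.** In round $t$ the learner receives a point with feature vector $\phi_t\in\mathcal H$, where $\|\phi_t\|=1$, and predicts $\hat y_t$. The adversary sees $\hat y_t$ and picks a loss $\ell_t$. Put $\dot g_t=\ell_t'(\hat y_t)$ and $g_t=\dot g_t\phi_t$. Let $\mathcal S_t=\{w:|\phi_t^\top w|\le C\}$ and $\mathcal S=\bigcap_t\mathcal S_t$. The regret is
$$R_T(w)=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(\phi_t^\top w)\big),\qquad R_T=\sup_{w\in\mathcal S}R_T(w).$$

**Assumption 1.** $|\ell_t'(y)|\le L$ for $y\in[-C,C]$.

**Assumption 2.** For some $\sigma>0$ and all $y,y'\in[-C,C]$,
$$\ell_t(y')\ge\ell_t(y)+\ell_t'(y)(y'-y)+\tfrac\sigma2\,\ell_t'(y)^2(y'-y)^2 .$$

Given $\alpha>0$ and the kernel matrix $K_T$, define
$$\Gamma=\log\det(I+\sigma L^2K_T/\alpha),\qquad \Gamma_+=\Gamma+\log(1+\sigma^2L^2C^2T).$$
With $d_{\rm eff}(\lambda)=\operatorname{Tr}K_T(K_T+\lambda I)^{-1}$, Lemma 3 of Calandriello et al. (2017a) gives
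$$\Gamma\le d_{\rm eff}\big(\alpha/(\sigma L^2)\big)\big(1+\log(1+\sigma L^2T/\alpha)\big).$$
The exact preconditioner $A_t=\alpha I+\sigma\sum_{s\le t}g_sg_s^\top$ satisfies $\log\det(A_T/\alpha)\le\Gamma$.

**Dictionary rules.** We study the family of algorithms for which the open problem was posed.

> **Algorithm 1: KONS with a dictionary rule.** Set $u_1=0$ and $\tilde A_0=\alpha I$. In round $t$:
> 1. Set $w_t=\arg\min_{w\in\mathcal S_t}\|w-u_t\|_{\tilde A_{t-1}}$ and predict $\hat y_t=\phi_t^\top w_t$.
> 2. Observe $\dot g_t$. The rule picks a weight $\omega_t\ge0$.
> 3. Set $\tilde A_t=\tilde A_{t-1}+\omega_tg_tg_t^\top$ and $u_{t+1}=w_t-\tilde A_t^{-1}g_t$.

A rule may be randomized and may use the entire past. Its *size* is the number of rounds with $\omega_t>0$. KONS takes $\omega_t=\sigma$. Sketched-KONS takes $\omega_t=\sigma z_t$ with $z_t\sim\mathrm{Bernoulli}(p_t)$, and its importance-weighted variant takes $\omega_t=\sigma z_t/p_t$. We read $z_t/p_t$ as $0$ when $p_t=0$.

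**Proposition 1** (Hazan et al., 2007; Luo et al., 2016). *Under Assumptions 1–2, every $w\in\mathcal S$ satisfies $2R_T(w)\le\alpha\|w\|^2+R_G+R_D(w)$, where*
$$R_G=\sum_t g_t^\top\tilde A_t^{-1}g_t,\qquad R_D(w)=\sum_t(\omega_t-\sigma)\,\dot g_t^2\,(\hat y_t-\phi_t^\top w)^2 .$$

**Hard instances.** By *the squared loss* we mean $\ell_t(y)=\frac12(y-y_t)^2$ with $|y_t|\le2$ and $C=1$. It satisfies both assumptions with $L=3$ and $\sigma=1/9$. In the *one-point problem* all inputs are equal. Then $\tilde A_t$ and $w_t=\hat y_t$ are scalars, and $w_{t+1}$ is $w_t-\dot g_t/\tilde A_t$ clipped to $[-C,C]$.

## 3. Prediction-Blind Sketches

We begin with importance-weighted KORS. In the one-point problem, with oversampling factor $\beta$, it uses
$$p_t=\min\Big\{1,\frac{\beta\sigma\dot g_t^2}{\tilde A_{t-1}+\sigma\dot g_t^2}\Big\},\qquad\omega_t=\frac{\sigma z_t}{p_t}.\tag{1}$$
The example of Calandriello et al. (2017a) has labels of alternating sign. Reordering a short final stretch of these labels defeats this rule.

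**Proposition 2.** *Let $\alpha=1$ and $16\log(16T)\le\beta\le\operatorname{polylog}T$. There is a constant $\theta>0$ such that the following holds for large $T$, with $n=\lfloor\theta T/\beta\rfloor$. In the one-point problem with the squared loss, take $y_t=(-1)^t$ for $t\le T-2n$, then $n$ labels $+1$, then $n$ labels $-1$. With probability $\Omega(1)$, rule (1) has $R_T(0)=\Omega(T/\beta^3)$.*

Changing the sampling distribution cannot restore logarithmic regret with a small dictionary, as long as the rule looks only at the matrix being sketched.

**Definition 1.** A rule is *blind* if $\omega_t$ depends only on the inputs, the magnitudes $|\dot g_1|,\dots,|\dot g_t|$, and private randomness.

Every rule that is a function of the matrices $g_sg_s^\top$ and its own coins is blind. This includes uniform sampling, KORS and Sketched-KONS.

**Theorem 1.** *Let $B,R\ge1$ be integers with $R^2B^3\le10^{-11}T$. In the one-point problem with the squared loss, there is an adversary such that, for every $\alpha>0$ and every blind rule,*
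$$\mathbb P\big(R_T\ge R\ \text{ or the size exceeds }B\big)\ge\frac1{12800\,R}.$$

Thus any regret bound that a blind rule of size $B$ satisfies with probability $1-\delta$ is $\Omega(\min\{1/\delta,\sqrt{T/B^3}\})$, once this minimum exceeds a constant. For $\delta=1/T$, polylogarithmic regret requires $\widetilde\Omega(T^{1/3})$ atoms. Corollary 1 shows that this exponent is exact for the one-point problem.

**Proof sketch.** The adversary keeps $|\dot g_t|=1$, so a blind rule learns nothing about the iterate. It moves the iterate a distance $\varepsilon$ from the comparator and then brings it back. The learner gains on the way out and loses on the way back. If an atom of weight $\Delta$ arrives in between, the return is slower, and the learner loses about $\Delta\varepsilon^2$ more. The curvature of the loss refunds only about $\tilde A_t\varepsilon^3$. Some atoms have $\Delta\gtrsim\tilde A_t/B$, so a choice $\varepsilon\asymp1/B$ leaves regret of order $\tilde A_t/B^3$.

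## 4. Lifted Row Sampling

The term $R_D(w)$ is the error made by subsampling a least-squares problem whose responses are *the learner's own predictions*. In batch regression one controls such an error by sketching the design together with the response (see Woodruff, 2014). We therefore define the lifted gradients
$$a_t=\sqrt\sigma\,\dot g_t\big(\phi_t,\ \sqrt{\sigma\alpha}\,\hat y_t\big)\in\mathcal H\oplus\mathbb R,\qquad H_t=\alpha I+\sum_{s\le t}a_sa_s^\top,\qquad\tau_t=a_t^\top H_t^{-1}a_t .$$
This adds $\sigma\alpha\hat y_s\hat y_t$ to the kernel used for selecting atoms. The kernel used for prediction is unchanged.

**Lemma 1.** *We have $\log\det(H_T/\alpha)\le\Gamma_+$. Moreover, if*
$$\sum_t(\omega_t/\sigma)\,a_ta_t^\top\preceq H_T,\tag{2}$$
*then $R_T(w)\le\alpha\|w\|^2+\frac12R_G+\frac1{2\sigma}$ for all $w\in\mathcal S$.*

The lifted gradients depend on earlier coin flips even when the losses are fixed in advance. We therefore need row sampling to be robust to adaptive rows, a property established by Goranci et al. (2026). Appendix A gives a short proof of the ridge version that we use.

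> **Algorithm 2: Lifted-KORS.** Set $\beta=8\log(8T/\delta)$ and $\tilde H_0=\alpha I$. In round $t$:
> 1. Set $p_t=\min\{1,\,2\beta\,a_t^\top\tilde H_{t-1}^{-1}a_t\}$ and draw $z_t\sim\mathrm{Bernoulli}(p_t)$.
> 2. Set $\tilde H_t=\tilde H_{t-1}+(z_t/p_t)a_ta_t^\top$ and $\omega_t=\sigma z_t/(2p_t)$.

**Theorem 2.** *Under Assumptions 1–2, run Algorithm 1 with Lifted-KORS against any adaptive adversary. With probability at least $1-\delta$:*

1. *$R_T(w)\le\alpha\|w\|^2+(2\Gamma+\frac12)/\sigma$ for all $w\in\mathcal S$.*
2. *The size $B$ is at most $14\beta\Gamma_++\log(2/\delta)$.*
3. *Round $t$ takes $O(t+B^2)$ time and space.*

**Comparison to KOCO algorithms.** In general, Sketched-KONS guarantees this regret only for constant $\gamma$, where it costs $\Theta(t^2)$ per round. For comparators of unit norm, the balanced choice $\alpha=\Gamma/\sigma$ gives $\Gamma\le\sigma L\sqrt T$, because $\Gamma\le\sigma L^2T/\alpha$. So for every normalized kernel, Theorem 2 gives the second-order regret in $\widetilde O(T)$ time per round. Up to logarithms, this is the cost of gradient descent.

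In the one-point problem, a blind rule can overestimate the lifted scores by using the fact that the iterate moves slowly. The resulting size matches Theorem 1.

**Corollary 1.** *Fix $\alpha,\sigma,L,C$. In the one-point problem under Assumptions 1–2, there is a blind rule that, with probability at least $1-\delta$, satisfies the regret bound of Theorem 2 and has size $O(T^{1/3}\log^3(T/\delta))$.*

## 5. The Optimal Dictionary Size

Condition (2) is one-sided, and a deterministic rule can enforce it. The rule tracks the slack $M_t$ in (2). It spends half of the available slack in the current direction whenever the preconditioner is weak in that direction.

> **Algorithm 3: Slack rule with parameter $\kappa\ge2$.** Set $M_0=\alpha I$. In round $t$:
> 1. Compute $s_t=a_t^\top(M_{t-1}+a_ta_t^\top)^{-1}a_t$.
> 2. If $\sigma g_t^\top\tilde A_{t-1}^{-1}g_t>4\kappa s_t$, set $\omega_t=\sigma/(2s_t)$. Otherwise set $\omega_t=0$.
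> 3. Set $M_t=M_{t-1}+(1-\omega_t/\sigma)a_ta_t^\top$.

**Theorem 3.** *Under Assumptions 1–2, on every sequence, the slack rule has size $B\le\Gamma/\log\kappa$ and*
$$R_T(w)\le\alpha\|w\|^2+(4\kappa\Gamma_++\tfrac12)/\sigma\qquad\text{for all }w\in\mathcal S .$$

**Proof sketch.** Each atom halves $\det M_t$ and multiplies $\det\tilde A_t$ by more than $2\kappa$. The second fact bounds the number of atoms. The first then bounds $\sum_ts_t$, which controls $R_G$.

The next theorem applies to all rules, whether blind or not.

**Theorem 4.** *Let $d\ge1$, $n\ge3$, $T=dn$ and $\rho\ge2$. There is an adversary using $d$ orthonormal inputs and the squared loss with the following property. For every $\alpha>0$, every rule and every outcome of its coins, some $w\in\mathcal S$ with $\|w\|^2\le d$ has*
$$R_T(w)\ge\frac\rho{96}\Big(d\log\frac n{50\log n}-(B+2d)\log\rho\Big),$$
*where $B$ is the size of the dictionary on that run.*

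To compare the two theorems, consider the squared loss with $T=dn$, inputs of rank at most $d$, and comparators $w\in\mathcal S$ with $\|w\|^2\le d$. Here KONS has regret $O(d\log n)$. Let $B^*(\kappa)$ be the least size with which some rule, for some $\alpha$, guarantees regret at most $\kappa\,d\log n$.

**Corollary 2.** *Let $n\to\infty$. For fixed $\kappa\ge200$, $B^*(\kappa)=\Theta(d\log n)$. If $\kappa\to\infty$ and $\log\kappa=o(\log n)$, then, uniformly in $d$,*
$$B^*(\kappa)=(1+o(1))\,\frac{d\log n}{\log\kappa}.$$
*The same holds if the guarantee is required only with positive probability.*

## 6. Discussion

**Analysis, algorithm, or setting.** The setting allows logarithmic regret with a logarithmic dictionary, and atoms need not be removed, merged or created. The argument of Calandriello et al. (2017a) charges each large weight at its worst case and gives no credit for skipped rounds. Lemma 1 lets the skipped rounds pay for the large weights. Proposition 2 and Theorem 1 show that a better analysis alone would not suffice, since the sampling rule must also change.

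**The trade-off.** Sketched-KONS uses about $T/\kappa$ atoms for a factor $\kappa$ in regret. This is necessary for unweighted atoms: by Lemma 2(a) below, weights $\omega_t\le\sigma$ force regret $\Omega(T/(1+\alpha+B))$. With general weights, the answer is $\Gamma/\log\kappa$.

**Limitations and open problems.** Our lower bounds concern Algorithm 1, whose weights are irrevocable. They do not cover arbitrary online learners. Theorems 1 and 4 use an adversary that sees the predictions, while Proposition 2 uses a fixed sequence. For blind rules we have matched $T^{1/3}$ only in the one-point problem, and general kernels could require more. The slack rule uses all past rounds to compute $s_t$, so the speedup comes from Lifted-KORS, whose dictionary is larger by a logarithmic factor. Like Sketched-KONS, both rules store all past points for prediction.

## A. Preliminary results

For $M\succ0$ and $s=a^\top(M+aa^\top)^{-1}a$, the matrix determinant lemma gives
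$$s\le-\log(1-s)=\log\frac{\det(M+aa^\top)}{\det M}.\tag{3}$$

*Proof of Proposition 1.* Put $x_t=g_t^\top(w_t-w)$ and $\Phi_t=\|u_{t+1}-w\|_{\tilde A_t}^2$, so $\Phi_0=\alpha\|w\|^2$. Since $w\in\mathcal S_t$, the projection gives $\|w_t-w\|^2_{\tilde A_t}\le\Phi_{t-1}+\omega_tx_t^2$. Expanding $\Phi_t$ yields
$$2x_t\le\Phi_{t-1}-\Phi_t+\omega_tx_t^2+g_t^\top\tilde A_t^{-1}g_t .$$
By Assumption 2, twice the regret of round $t$ is at most $2x_t-\sigma x_t^2$. Sum over $t$. ∎

**Proposition 3** (adaptive row sampling; cf. Goranci et al., 2026). *In each round $t\le T$, let a vector $a_t$ and a probability $p_t$ be chosen from the past, and then draw $z_t\sim\mathrm{Bernoulli}(p_t)$. Put*
$$H_t=\alpha I+\sum_{s\le t}a_sa_s^\top,\qquad\tilde H_t=\alpha I+\sum_{s\le t}\frac{z_s}{p_s}a_sa_s^\top,\qquad\tau_t=a_t^\top H_t^{-1}a_t .$$
*Call $t$ accurate if $\frac12H_t\preceq\tilde H_t\preceq2H_t$. Suppose that $p_t\ge\min\{1,\beta\tau_t\}$ whenever all earlier times are accurate. Then:*

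1. *All times are accurate with probability at least $1-4Te^{-\beta/8}$.*
2. *$\sum_tz_t\le(e-1)\sum_tp_t+\log(2/\delta)$ with probability at least $1-\delta/2$.*

*Proof.* The second claim holds because $\exp\sum_{s\le t}(z_s-(e-1)p_s)$ is a supermartingale.

For the first, online Gram–Schmidt lets us assume $a_t\in\mathbb R^T$. We treat the two choices $\xi_t=z_t/p_t-\frac32$ and $\xi_t=\frac34-z_t/p_t$ together. Define
$$X_t=\tfrac\beta2H_t^{-1/2}\Big(\sum_{s\le t}\xi_sa_sa_s^\top\Big)H_t^{-1/2}=Q_tX_{t-1}Q_t^\top+\tfrac\beta2\xi_tv_tv_t^\top,$$
where $v_t=H_t^{-1/2}a_t$ and $Q_t=H_t^{-1/2}H_{t-1}^{1/2}$. Note that $Q_tQ_t^\top=I-v_tv_t^\top$ and $\|v_t\|^2=\tau_t\le1$.

**Step 1: Changing the normalization.** For symmetric $X$ and $\|y\|\le1$, Jensen's inequality gives $\exp(y^\top Xy)\le y^\top e^Xy+1-\|y\|^2$. Sum this over $y=Q_t^\top e_i$, where $(e_i)$ is an orthonormal eigenbasis of $Q_tXQ_t^\top$. We obtain $\operatorname{Tr}\exp(Q_tXQ_t^\top)\le\operatorname{Tr}e^X+1$.

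**Step 2: Adding a row.** Suppose that all earlier times are accurate and $a_t\neq0$. If $p_t=1$, then $\xi_t<0$. Otherwise $Y=\beta\tau_tz_t/(2p_t)$ lies in $[0,\frac12]$ and has conditional mean $\beta\tau_t/2$. On this interval $e^Y\le1+\frac32Y$ and $e^{-Y}\le1-\frac34Y$. In every case the conditional mean of $\exp(\frac\beta2\xi_tv_tv_t^\top)$ is therefore $\preceq I$. This is also true when $a_t=0$.

The Golden–Thompson inequality states that $\operatorname{Tr}e^{X+X'}\le\operatorname{Tr}(e^Xe^{X'})$ for symmetric $X,X'$. With Step 1, it shows that $\operatorname{Tr}e^{X_t}$ grows by at most $1$ per round in conditional mean.

**Step 3: Stopping.** Stop at the first inaccurate time, or at $T$. The stopped trace has mean at most $2T$. If $\tilde H_t\not\preceq2H_t$, the first choice of $X_t$ has an eigenvalue above $\beta/4$. If $\tilde H_t\not\succeq\frac12H_t$, the second has one above $\beta/8$. Markov's inequality and a union bound finish the proof. ∎

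**Tools for the lower bounds.** Consider the one-point problem with the squared loss. The regret of round $t$ against $0$ is
$$r_t=\dot g_tw_t-\tfrac12w_t^2 .$$
If the update is not clipped, squaring it gives
$$\dot g_tw_t\ge\tfrac12\tilde A_t(w_t^2-w_{t+1}^2).\tag{4}$$

The adversary *tracks* a value $b$ by choosing $y_t=w_t-\operatorname{sgn}(w_t-b)$, where $\operatorname{sgn}0=1$. Then $\dot g_t=\operatorname{sgn}(w_t-b)$, and the iterate takes a step of length $1/\tilde A_t$ toward $b$. We only track values near $0$. So whenever $\tilde A_t\ge2$, the adversary can read $\tilde A_t$ from the next prediction.

Regret against a comparator $w$ can always be preserved until the end of the game by using the label $w$ in all remaining rounds. We do this without further mention.

**Lemma 2.** *Suppose that the adversary tracks $0$ in rounds $1,\dots,t$.*

*(a) For $s\le t$ we have $r_s\ge|w_s|/2$ and $|w_s|+|w_{s+1}|\ge\min\{1,1/\tilde A_s\}$. Hence $\sum_{s\le t}r_s\ge\frac14\sum_{s<t}\min\{1,1/\tilde A_s\}$.*

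*(b) If $\tilde A_t\ge24(t+R)$ for an integer $R\ge1$, then $12(t+R)$ further rounds force total regret at least $R$ against $+1$ or $-1$.*

*Proof.* (a) We have $r_s=|w_s|-w_s^2/2$ and $|w_s|\le1$. Either the update is clipped and $|w_{s+1}|=1$, or $|w_{s+1}-w_s|=1/\tilde A_s$.

(b) Use the label $y^*=-\operatorname{sgn}w_{t+1}$ for $k=12(t+R)$ rounds. The distance from the iterate to $y^*$ starts at $1$ or more. Each round multiplies it by at least $1-1/(2k)$, so it stays at least $\frac12$. These rounds contribute at least $k/8$ against $y^*$.

In each earlier round, $|y_s|\le1$, so $\ell_s(0)-\ell_s(y^*)\ge-\frac32$. Also $r_s\ge0$. The total is at least $k/8-3t/2\ge R$. ∎

## B. Proofs for Section 3

*Proof of Proposition 2.* Put $T'=T-2n$. Implied constants do not depend on $\theta\le1$. Since $\tilde A_t\ge1$, the point $w_{t+1}$ lies between $w_t$ and $y_t$, and no update is clipped.

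**Step 1: The alternating phase.** For $t<T'$ we have $|\dot g_t|+|\dot g_{t+1}|\ge2$, and always $|\dot g_t|\le2$. Apply Proposition 3 to the scalar rows $\sqrt\sigma\dot g_t$ with parameter $\beta/2$. With probability at least $3/4$,
$$\Omega(t)\le\tilde A_t\le2(1+4t/9)\le t+2\qquad\text{for all }t\le T'.$$
Condition on such a history. Each atom multiplies $\tilde A_t$ by at least $1+1/\beta$, so there are $O(\beta\log T)$ atoms.

Unrolling the update gives $w_{t+1}=\sum_{s\le t}c_{s,t}y_s$, where
$$c_{s,t}=\frac1{\tilde A_s}\prod_{s<j\le t}\Big(1-\frac1{\tilde A_j}\Big)\le\frac{s+2}{\tilde A_s(t+2)}=O(1/t).$$
Between consecutive atoms, $c_{s,t}$ is monotone in $s$ and the labels alternate. Each such stretch contributes $O(1/t)$. Hence $|w_{t+1}|=O(\beta\log T/t)$ for $t\le T'$.

**Step 2: The last $2n$ rounds.** In these rounds $|w_t|=O(n/T)=o(1)$, so $|\dot g_t|=\Theta(1)$. As long as at most one new atom has been added, $p_t=\Theta(\beta/T)$. So with probability $\Omega(\theta)$, exactly one atom is added, and it arrives at a time $j\in(T'+n/2,\,T'+n]$.

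On this event, $w_j=\Omega(n/T)$ and $\tilde A_j-\tilde A_{j-1}=\Theta(T/\beta)$. The last $2n$ labels sum to zero, so
$$w_{T+1}=w_{T'+1}+\sum_{t>T'}\frac{y_t-w_t}{\tilde A_t}=O\Big(\frac{\beta\log T}T+\frac n{\beta T}+\frac{n^2}{T^2}\Big)=O\Big(\frac n{\beta T}\Big).$$

**Step 3: The regret.** Summing (4) by parts gives
$$\begin{aligned}2R_T(0)&\ge(\tilde A_j-\tilde A_{j-1})w_j^2-\sum_tw_t^2-\tilde A_Tw_{T+1}^2\\&\ge\frac{n^2}{T^2}\Big(\Omega(T/\beta)-O(n)-O(T/\beta^2)\Big)-O(\beta^2\log^2T).\end{aligned}$$
For a small constant $\theta$ and large $T$, this is $\Omega(T/\beta^3)$. ∎

*Proof of Theorem 1.* Set
$$W=\frac T{16R},\quad t_0=\Big\lfloor\frac W{200}\Big\rfloor,\quad t_1=\Big\lfloor\frac T2\Big\rfloor,\quad h=\Big\lfloor\frac W{400B}\Big\rfloor,\quad\varepsilon=\frac h{2W},\quad\eta=\frac{1000R}W .$$
The hypothesis gives $W\ge10^9RB^3$. Hence $R\le t_0$, $h\le t_0$, $\eta\le\varepsilon/2$ and $\frac1{1600B}\le\varepsilon\le\frac1{800B}$.

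The adversary picks one of the two strategies below with a fair coin. Fix the coins of the rule. Since the rule is blind, this fixes a single schedule $(\tilde A_t)$ that applies for as long as the adversary is tracking, whichever values it tracks.

**Step 1: The first strategy.** Track $0$ until time $t_1$. Stop early if the regret against $0$ reaches $R$. If $\tilde A_t\ge24(t+R)$ at some $t\le3t_0$, apply Lemma 2(b), which finishes by time $51t_0\le T$.

If this strategy produces regret at least $R$ or more than $B$ atoms, the adversary succeeds with probability at least $\frac12$. Suppose it does not. Then the schedule has at most $B$ jumps up to time $t_1$, and
$$\tilde A_{3t_0}\le96t_0\le W/2,\qquad\tilde A_{t_1}\ge W .$$
The last inequality holds because otherwise Lemma 2(a) would give regret at least $(t_1-1)/(4W)\ge R$.

Lemma 2(a) also gives $\sum_{t\le t_0}|w_t|<2R$. So some $t<t_0$ has $|w_t|+|w_{t+1}|\le4R/(t_0-1)\le\eta$, and therefore $1/\tilde A_t\le\eta$. From time $t_0$ on, all steps have length at most $\eta$, and $|w_t|\le\eta$ for as long as $0$ is tracked.

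**Step 2: Many times are followed by heavy atoms.** Let $\bar A_t=\min\{\tilde A_t,W\}$. Put $f_t=\bar A_t-\bar A_{t-1}$ if $3t_0<t\le t_1$ and this difference is at least $W/(4B)$. Put $f_t=0$ otherwise. The jumps of $\bar A$ in this range total at least $W/2$, and those discarded total at most $W/4$. Hence $\sum_tf_t\ge W/4$.

Call $v\in(2t_0,t_1]$ *good* if some $u\ge v$ satisfies
$$\sum_{t=v}^uf_t\ge100(u-v+1),\tag{5}$$
and *bad* otherwise. We claim that at least $W/800$ times are good.

This is clear if all of $(2t_0,3t_0]$ is good. Otherwise take a bad $v_0$ in that interval. Split $[v_0,t_1]$ into intervals $J$, each consisting of one bad time followed by a possibly empty run of good times. Since its first time is bad, $J$ has $\sum_Jf_t<100|J|$. Every nonzero $f_t$ is at least $100$. So if the sum over $J$ is nonzero, then $|J|\ge2$ and at least half of $J$ is good. Summing over $J$ gives $W/4\le200\cdot\#\{\text{good times}\}$, as claimed.

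**Step 3: The second strategy.** Draw $v$ uniformly from $\{1,\dots,t_1\}$. Track $0$ before time $s=v-h$. From time $s$, track $\varepsilon$ up to and including the first round $u\ge v$ that satisfies (5). Then track $0$ for $h$ rounds. The adversary recognizes $u$ when it sees $w_{u+1}$.

Suppose that $v$ is good. Then $s>t_0$. Minimality of $u$ gives $f_u>0$, so $u\le t_1$ and $\tilde A_{u-1}<W$. The sum $F=\sum_{t=v}^uf_t$ satisfies
$$F\ge100(u-v+1),\qquad F\ge W/(4B)\ge100h .$$
Steps in rounds $s,\dots,u-1$ have length between $1/W$ and $\eta$, and $h/W=2\varepsilon$. So the iterate reaches $\varepsilon$ by time $v$, and $|w_t-\varepsilon|\le\eta\le\varepsilon/2$ for $v\le t\le u+1$. Throughout $[s,u+h]$ we have $|w_t|\le2\varepsilon$.

**Step 4: The regret of the second strategy.** For $s\le t<u$, inequality (4) holds with $\bar A_t=\tilde A_t$. For $t=u$, both $\dot g_uw_u$ and $\frac12\bar A_u(w_u^2-w_{u+1}^2)$ have absolute value at most $2\varepsilon$. So (4) holds with $\bar A_u$ up to an error of $4\varepsilon\le1$.

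On the way back, steps have length at most $1/\bar A_u$, and $\bar A_uw_{u+1}\le h$. Therefore
$$\sum_{t=u+1}^{u+h}\dot g_tw_t=\sum_{t=u+1}^{u+h}|w_t|\ge\sum_{j=0}^{h-1}\Big(w_{u+1}-\frac j{\bar A_u}\Big)_+\ge\tfrac12\bar A_uw_{u+1}^2 .$$
Adding these bounds and summing by parts,
$$\sum_{t=s}^{u+h}\dot g_tw_t\ge\tfrac12\sum_{t=v}^u(\bar A_t-\bar A_{t-1})w_t^2-1\ge\frac{F\varepsilon^2}8-1 .$$
The interval $[s,u+h]$ has $2h+(u-v+1)\le3F/100$ rounds, so $\frac12\sum w_t^2\le0.06F\varepsilon^2$ over it. Earlier rounds have $r_t\ge0$. Hence
$$R_T(0)\ge\frac{F\varepsilon^2}{16}-1\ge\frac W{64\cdot1600^2B^3}-1\ge R .$$
The second strategy is chosen with a good $v$ with probability at least $\frac12\cdot\frac{W/800}{T/2}=\frac1{12800R}$. Averaging over the coins of the rule completes the proof. ∎

## C. Proofs for Section 4

*Proof of Lemma 1.* The diagonal blocks of $H_T$ are $A_T$ and the scalar $\alpha(1+\sigma^2\sum_t\dot g_t^2\hat y_t^2)$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. This gives the first claim.

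For the second, take $x=(w,-1/\sqrt{\sigma\alpha})$. Then $a_t^\top x=\sqrt\sigma\,\dot g_t(\phi_t^\top w-\hat y_t)$, so (2) gives
$$R_D(w)=\sum_t(\omega_t/\sigma-1)(a_t^\top x)^2\le\alpha\|x\|^2=\alpha\|w\|^2+1/\sigma .$$
Apply Proposition 1. ∎

*Proof of Theorem 2.* If $t-1$ is accurate, then $\tilde H_{t-1}\preceq2H_t$, so $p_t\ge\min\{1,\beta\tau_t\}$. Both conclusions of Proposition 3 therefore hold with probability at least $1-\delta$. We work on this event.

**Step 1: Regret.** Accuracy at time $T$ gives $\sum_t(\omega_t/\sigma)a_ta_t^\top\preceq\frac12\tilde H_T\preceq H_T$, which is (2). Restricting $\tilde H_t\succeq\frac12H_t$ to $\mathcal H$ gives $2\tilde A_t-\alpha I\succeq\frac12A_t$, so $\tilde A_t\succeq\frac14A_t$. By (3),
$$\sigma R_G\le4\sum_t\sigma g_t^\top A_t^{-1}g_t\le4\Gamma .$$
Lemma 1 gives the regret bound.

**Step 2: Size.** Put $x_t=a_t^\top H_{t-1}^{-1}a_t$, so that $\tau_t=x_t/(1+x_t)$. Accuracy gives $p_t\le\min\{1,4\beta x_t\}\le8\beta\tau_t$. By (3) and Lemma 1, $\sum_t\tau_t\le\Gamma_+$. The size bound follows because $8(e-1)<14$.

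**Step 3: Cost.** Store $u_t$ by its coefficients on $\phi_1,\dots,\phi_{t-1}$. Then $\phi_t^\top u_t$ takes $O(t)$ time, $\hat y_t$ is its clipped value, and
$$w_t=u_t-\frac{\phi_t^\top u_t-\hat y_t}{\phi_t^\top\tilde A_{t-1}^{-1}\phi_t}\,\tilde A_{t-1}^{-1}\phi_t .$$
Let $G$ have one column $\sqrt{\omega_s}g_s$ for each current atom. Then
$$\tilde A^{-1}\phi_t=\alpha^{-1}\big(\phi_t-G(G^\top G+\alpha I)^{-1}G^\top\phi_t\big).$$
So the projection and the Newton step each take $O(B^2)$ time and change at most $B+1$ coefficients. When an atom is added, a block inverse update takes $O(B^2)$ time. The same identity for the lifted atoms gives $p_t$. ∎

*Proof of Corollary 1.* Let $N=\lceil T^{1/3}\rceil$ and $m_t=\sigma\dot g_t^2$. Split time into blocks as follows. In a block that starts after time $b$, put $\mu_t=A_t-A_b$. End the block at the first $t$ with $t-b\ge T/N$ or $\mu_t\ge A_b/N$. There are $O(N\log T)$ blocks. With $c=33+\sigma\alpha C^2$ and $\beta=8\log(8T/\delta)$, use the blind rule
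$$p_t=\min\Big\{1,\frac{c\beta m_t}{\alpha+\mu_t}\Big\},\qquad\omega_t=\frac{\sigma z_t}{2p_t}.$$
The probabilities sum to $O(\beta\log T)$ in each block, so Proposition 3(2) gives the size bound.

It remains to check the hypothesis of Proposition 3 for the lifted gradients. Suppose that all times before $t$ are accurate. Then $\tilde A_s\ge A_b/4$ for $b<s<t$. By Cauchy–Schwarz, for $b<s\le t$,
$$|\hat y_t-\hat y_s|\le\frac4{A_b}\sum_{b<j<t}|\dot g_j|\le\frac4{A_b}\sqrt{\frac TN\cdot\frac{A_b}{\sigma N}} .$$
Since $\sum_{b<s<t}m_s\le A_b/N$, it follows that
$$\sum_{b<s\le t}m_s(\hat y_t-\hat y_s)^2\le\frac{16T}{\sigma N^3}\le\frac{16}\sigma .$$
For $x\in\mathbb R^2$ put $q_s=x_1+\sqrt{\sigma\alpha}\,\hat y_sx_2$, so that $(a_s^\top x)^2=m_sq_s^2$. Using $q_t^2\le2q_s^2+2(q_t-q_s)^2$,
$$(\alpha+\mu_t)q_t^2\le\alpha(1+\sigma\alpha C^2)\|x\|^2+2\sum_{b<s\le t}m_sq_s^2+32\alpha x_2^2\le c\,x^\top H_tx .$$
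Hence $\tau_t=\sup_{x\ne0}(a_t^\top x)^2/(x^\top H_tx)\le cm_t/(\alpha+\mu_t)$, as required. Step 1 of the previous proof now gives the regret bound. ∎

## D. Proofs for Section 5

The slack matrix plays a role similar to the upper barrier of Batson et al. (2012), which Cohen et al. (2016) use online with random sampling. Counting updates by the growth of a determinant follows Abbasi-Yadkori et al. (2011).

*Proof of Theorem 3.* Write $M_t^+=M_{t-1}+a_ta_t^\top$.

**Step 1: The slack stays positive.** If no atom is added, then $M_t=M_t^+$. If one is added, then $a_t\ne0$, so $s_t>0$, and $M_t=M_t^+-a_ta_t^\top/(2s_t)$. In that case $M_t\succeq\frac12M_t^+$ and $\det M_t=\frac12\det M_t^+$. By induction,
$$0\prec M_T=H_T-\sum_t(\omega_t/\sigma)a_ta_t^\top\preceq H_T .$$
In particular, (2) holds.

**Step 2: Size.** Each atom multiplies $\det\tilde A_t$ by $1+\omega_tg_t^\top\tilde A_{t-1}^{-1}g_t>2\kappa$. The operator $E=\tilde A_T-\alpha I$ has rank $k\le B$. Restricting (2) to $\mathcal H$ gives $E\preceq A_T$. All eigenvalues of $A_T$ are at least $\alpha$. Listing eigenvalues in decreasing order,
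$$B\log(2\kappa)\le\sum_{j\le k}\log\Big(1+\frac{\lambda_j(E)}\alpha\Big)\le\sum_{j\le k}\log\frac{2\lambda_j(A_T)}\alpha\le B\log2+\Gamma .$$
Thus $B\le\Gamma/\log\kappa$.

**Step 3: Regret.** By (3), Lemma 1 and $\kappa\ge2$,
$$\sum_ts_t\le\sum_t\log\frac{\det M_t^+}{\det M_{t-1}}=\log\det(M_T/\alpha)+B\log2\le2\Gamma_+ .$$
In a round without an atom, $\sigma g_t^\top\tilde A_t^{-1}g_t\le4\kappa s_t$ by the rule. In a round with an atom, $\sigma g_t^\top\tilde A_t^{-1}g_t\le\sigma/\omega_t=2s_t$. Hence $\sigma R_G\le8\kappa\Gamma_+$, and Lemma 1 completes the proof. ∎

*Proof of Theorem 4.* If $\rho\log n\ge n/50$, the claimed bound is negative, and labels equal to zero suffice. Otherwise $R=\lceil\rho\log n\rceil$ and $m=\lfloor n/25\rfloor$ satisfy $R\le m$.

**Step 1: Splitting the problem.** Present each of the $d$ orthonormal inputs for $n$ consecutive rounds. The preconditioner is diagonal in this basis, and a round changes only the current coordinate. So each phase is a one-point problem started from $w=0$ and $\tilde A=\alpha$. We choose one comparator coordinate in $\{-1,0,1\}$ for each phase, and the regrets add.

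**Step 2: One phase.** Count time from the start of the phase, and let $k$ be the number of atoms added in it. Track $0$ for up to $m$ rounds. If $\tilde A_t\ge24(t+R)$ at some $t\le m$, apply Lemma 2(b). This gives regret at least $R\ge\rho\log n$ within $25m\le n$ rounds.

Otherwise split $\{1,\dots,m-1\}$ into at most $k+1$ intervals $[t_j,t_{j+1})$ on which $\tilde A_t$ is constant. On each of them $\tilde A_t\le24(t_j+R)$. Put $x_j=(t_{j+1}+R)/(t_j+R)$, so that
$$\prod_jx_j=\frac{m+R}{1+R}\ge\frac n{50\rho\log n}.$$
We have $x-1\ge x-\rho\ge\rho\log(x/\rho)$ for every $x>0$. By Lemma 2(a), the regret against $0$ is therefore at least
$$\frac1{96}\sum_j(x_j-1)\ge\frac\rho{96}\Big(\log\frac n{50\log n}-(k+2)\log\rho\Big).$$
The right side is below $\rho\log n$, so it bounds the regret of the phase in both cases. Sum over the $d$ phases. ∎

*Proof of Corollary 2.* For the upper bound, take $\alpha=1$. Concavity of the logarithm gives $\Gamma\le d\log(1+n)$, and then $\Gamma_+\le2d\log(1+n)$. Apply Theorem 3 with parameter $\kappa/100$. For large $n$, the regret is at most
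$$d+\tfrac92+0.72\,\kappa\,d\log(1+n)\le\kappa\,d\log n,$$
and the size is at most $d\log(1+n)/\log(\kappa/100)$.

For the lower bound, Theorem 4 shows that every run against its adversary with regret at most $\kappa\,d\log n$ has
$$B\ge\frac d{\log\rho}\Big(\log\frac n{50\log n}-\frac{96\kappa}\rho\log n\Big)-2d .$$
For fixed $\kappa$, take $\rho=200\kappa$ to obtain $B=\Omega(d\log n)$. When $\kappa\to\infty$ and $\log\kappa=o(\log n)$, take $\rho=\kappa\log\kappa$ to obtain $B\ge(1-o(1))\,d\log n/\log\kappa$. ∎
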